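# The price of depth in the chain rule for Gaussian averages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterating Maurer's chain rule over $K$ layers costs a factor exponential in $K$. We replace this factor by $\sqrt K$, without dependence on dimension, and replace the products of Lipschitz constants by the Lipschitz constants of subnetworks. In this form the exponent cannot be improved. There are networks with layers of unit complexity and $\Lambda$-Lipschitz subnetworks whose Gaussian average grows like $K^\alpha$, where $\alpha>1$ for every $\Lambda>1$, and $\alpha\to3/2$ as $\Lambda\to\infty$.

## 1 Introduction

The Gaussian average of a subset $Y$ of a Euclidean space is
$$G(Y)=\mathbb E\sup_{y\in Y}\langle\gamma,y\rangle ,$$
where $\gamma$ is a standard normal vector. When $Y$ consists of the loss vectors of a hypothesis class on a sample, $G(Y)$ controls the estimation error uniformly over the class [2]. For a class built from layers one would like to estimate it from properties of the layers. Maurer [7] did this with the following quantities.

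**Definition 1.** Let $D(Y)$ be the diameter of $Y$. For a class $\mathcal F$ of maps from $Y$ to a Euclidean space let $\mathcal F(Y)=\{f(y):f\in\mathcal F,\,y\in Y\}$ and
$$L(\mathcal F,Y)=\sup_{y\ne y'}\sup_{f\in\mathcal F}\frac{\|f(y)-f(y')\|}{\|y-y'\|},\qquad R(\mathcal F,Y)=\sup_{y\ne y'}\mathbb E\sup_{f\in\mathcal F}\frac{\langle\gamma,f(y)-f(y')\rangle}{\|y-y'\|}.$$
Both are zero if $Y$ is a point. A *network* of depth $K$ consists of a one-point set $Y_0$ and finite classes $\mathcal F_1,\dots,\mathcal F_K$, where $\mathcal F_k$ is defined on $Y_{k-1}$ and $Y_k=\mathcal F_k(Y_{k-1})$. We write
$$G_k=\min_{y\in Y_{k-1}}G(\mathcal F_k(y)),\qquad H_k=D(Y_{k-1})R(\mathcal F_k,Y_{k-1}),$$
$$P_k=\prod_{j>k}L(\mathcal F_j,Y_{j-1}),\qquad L_{k,l}=L(\mathcal F_l\circ\dots\circ\mathcal F_{k+1},Y_k)\ \ (k<l),\qquad L_{k,k}=1 .$$

The iterated chain rule [7, Section 3.4] states that
$$G(Y_K)\le\sum_{k=1}^K C_1^{K-k}P_k\,(G_k+C_2H_k),\tag{1}$$
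with large universal constants $C_1$ and $C_2$. Its appeal is that the complexities of the layers add. Its weakness lies in two factors exponential in the depth. One is the power of $C_1$. The other is $P_k$, which may be enormous even when all the $L_{k,l}$ are bounded.

Can both factors be removed while the sum is kept? Call a network a *translation network* if $\mathcal F_k=\{y\mapsto\phi_k(y)+s:s\in S_k\}$ with fixed maps $\phi_k$, so that only biases are chosen. Then $H_k=0$ and $G_k=G(S_k)$. If the $\phi_k$ are contractions, Slepian's lemma gives
$$G(Y_K)\le\sum_kG_k .\tag{2}$$
If they are linear, it gives $G(Y_K)\le\sum_kL_{k,K}G_k$. One may therefore hope that (2) holds up to a constant whenever the $L_{k,l}$ are bounded. Our main result refutes this, however close to $1$ the bound is.

**Theorem 1.** *For every $\Lambda>1$ there are $c_\Lambda>0$ and an exponent $\alpha$ with*
$$\alpha>1\qquad\text{and}\qquad\alpha\ge\frac32-\frac1{\ln\Lambda}$$
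*such that for every $K$ there is a translation network of depth $K$ with the following properties.*

*(i) $G_k\le1$ for all $k$.*

*(ii) Every composition $f_l\circ\dots\circ f_{k+1}$ with $f_j\in\mathcal F_j$ is defined and $\Lambda$-Lipschitz on the entire Euclidean space containing $Y_k$.*

*(iii) $G(Y_K)\ge c_\Lambda K^{\alpha}$.*

*All dimensions are bounded by a polynomial in $K$.*

The limiting exponent $3/2$ is correct, because of the following chain rule. Throughout, $c$ and $C$ denote positive universal constants, which may change from line to line.

**Theorem 2.** *For an arbitrary network let $w_1,\dots,w_K>0$ and $\Lambda\ge1$ satisfy*
$$L_{k,K}\le w_k\quad\text{and}\quad w_lL_{k,l}\le\Lambda w_k\qquad(1\le k\le l\le K).\tag{3}$$
*Then*
$$G(Y_K)\le C\left(\sum_{k=1}^K\Big[w_k\big(G_k+H_k\ln(e\Lambda)\big)\Big]^{2/3}\right)^{3/2}.$$

Some remarks on these statements follow.

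1. The weights $w_k=P_k$ satisfy (3) with $\Lambda=1$, vanishing Lipschitz constants being handled by a limit. Hölder's inequality then gives, for every network,
$$G(Y_K)\le C\sqrt K\sum_{k=1}^KP_k\,(G_k+H_k).\tag{4}$$
Pinto, Rangamani and Poggio [8], who applied (1) to networks of low rank, expected the power of $C_1$ to be an artifact of the proof. Inequality (4) confirms this in general.

2. The power $2/3$ in Theorem 2 cannot be increased, whatever dependence on $\Lambda$ is allowed (Section 3.1). For translation networks the bound is attained up to a universal constant, for every sequence of summands (Section 3.2).

3. Sums of $2/3$-powers come from the layerwise covering argument of Bartlett, Foster and Telgarsky [1], which Wei and Ma [13] formulated with Lipschitz constants of subnetworks. Our proof of Theorem 2 borrows their allocation of entropy among the layers. Their route through Dudley's integral costs a logarithm of the sample size, as does the two-layer chain rule in [12]. Theorem 2 has no such factor. A two-layer chain rule for Bernoulli processes is given in [4].

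4. The lower bounds in [1] and [5] show that products of weight norms are needed. We know of no earlier example which forces the additional polynomial factor in the depth. The codes used in our example are a simple instance of codes with hierarchical locality [9], in the polynomial form going back to Tamo and Barg [11].

5. Theorem 1 does not cover $\Lambda=1$, and by (2) no translation network can. For general networks we do not decide whether the factor $\sqrt K$ is needed in the special case (4). Nor do we determine the best exponent for a fixed $\Lambda>1$.

Section 2 contains the construction, Section 3 draws consequences, and Section 4 gives the chaining argument for Theorem 2.

## 2 Proving the lower bound

We use two standard facts [3, Section 2.5 and Chapter 13]. An orthonormal set of $Q$ vectors has Gaussian average at most $\sqrt{2\ln Q}$. By Sudakov's inequality, a set containing $M$ points at mutual distances at least $\epsilon$ has Gaussian average at least $c\,\epsilon\sqrt{\ln M}$.

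Our network reads one letter in each layer. The letters are grouped into blocks, these into larger blocks, and so on. Whenever a completed block is a word of an error-correcting code, the network stretches it. A codeword is thus stretched once at every scale. A perturbation of the state will be enlarged only once, because at all higher scales it is confined to a single sub-block.

We begin with an elementary lemma.

**Lemma 1.** *Let $Z$ be a finite set whose points have mutual distances at least $2\varrho$ in a norm $\|\cdot\|_*$, and let $\eta_z(x)=\max\{0,\varrho-\|x-z\|_*\}$. Then*
$$\sum_{z\in Z}|\eta_z(x)-\eta_z(x')|\le\|x-x'\|_* .$$

*Proof.* At any point at most one $\eta_z$ is positive. If $\eta_z(x)>0$ and $\eta_{z'}(x')>0$ with $z\neq z'$, the sum equals $2\varrho-\|x-z\|_*-\|x'-z'\|_*$, which is at most $\|x-x'\|_*$. Otherwise at most one term is nonzero, and each $\eta_z$ is $1$-Lipschitz. ∎

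Fix integers $1\le q<n$ and numbers $\kappa\ge0$, $\lambda>0$. We call these parameters *$\Lambda$-admissible* if for all $u,v\ge0$
$$(\kappa v+\tau)^2+(\kappa u+\sqrt{n-1}\,\tau)^2\le v^2+\Lambda^2u^2,\quad\text{where }\ \tau=\frac{\sqrt2\,\lambda}{q}\,(v+\sqrt q\,u).\tag{5}$$
We set
$$\mu=\kappa+\lambda,\qquad\theta=\mu\sqrt{1-q/n},\qquad\alpha=1+\frac{\ln\theta}{\ln n}.$$
Here $\mu$ is the stretch at one scale, and $\theta$ is the gain which remains after paying for the redundancy of the code.

**Lemma 2.** *For every $\Lambda>1$ there are $\Lambda$-admissible parameters with $\alpha>1$ and $\alpha\ge3/2-1/\ln\Lambda$.*

*Proof.* We give one choice for each inequality. The choice with the larger $\alpha$ satisfies both.

First let $q=\lfloor\Lambda^2\rfloor$, $n=2q$, $\kappa=0$ and $\lambda=\sqrt n/4$. The left side of (5) is
$$n\tau^2=\tfrac12(v+\sqrt q\,u)^2\le v^2+qu^2 .$$
Since $\theta^2=n/32$ and $n\ge\Lambda^2$,
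$$\alpha=\frac32-\frac{\ln32}{2\ln n}\ge\frac32-\frac1{\ln\Lambda}.$$

For the second choice take an integer $t\ge4$ such that $\epsilon=1/t$ satisfies $1+7\epsilon\le\Lambda$. Let $q=t^2$, $n=t^4$, $\kappa=1-\epsilon^2$ and $\lambda=2\epsilon^2$. Then $\tau\le3\epsilon^4v+3\epsilon^3u$. As $\epsilon\le1/4$, the left side of (5) is at most
$$\begin{aligned}
&\Big(\big(1-\tfrac{13}{16}\epsilon^2\big)v+3\epsilon^3u\Big)^2+\Big((1+3\epsilon)u+3\epsilon^2v\Big)^2\\
&\qquad\le(1-\epsilon^2)v^2+12\epsilon^2uv+(1+6\epsilon+10\epsilon^2)u^2\\
&\qquad\le v^2+(1+7\epsilon)^2u^2 ,
\end{aligned}$$
where the last step uses $12uv\le v^2+36u^2$. Finally $\theta^2=(1+\epsilon^2)^2(1-\epsilon^2)\ge1+\epsilon^2/2$, so $\alpha>1$. ∎

From now on the parameters are those of Lemma 2. The next lemma provides the stretching map. For a Euclidean space $E$ we write $x=(x_1,\dots,x_n)\in E^n$ and call the $x_i$ the blocks of $x$.

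**Lemma 3.** *Let $Z\subset E^n$ be finite and $r>0$. Suppose that all blocks of members of $Z$ have norm $r$, and that distinct $z,z'\in Z$ satisfy*
$$\max_i\|z_i-z_i'\|\le\sqrt2\,r,\qquad\|z-z'\|\ge\sqrt{2q}\,r .$$
*Then there is a map $\Psi:E^n\to E^n$ with $\Psi(z)=\mu z$ for $z\in Z$, such that for all $x,x'\in E^n$ and every $i$*
$$\|\Psi(x)-\Psi(x')\|^2\le\|x_i-x_i'\|^2+\Lambda^2\sum_{j\ne i}\|x_j-x_j'\|^2 .\tag{6}$$

*Proof.* Define a norm on $E^n$ by
$$\|x\|_*=\max\Big\{\sum_jt_j\|x_j\|:\ 0\le t_j\le1,\ \sum_jt_j^2\le q\Big\}.$$
For distinct $z,z'\in Z$ the numbers $t_j=\sqrt q\,\|z_j-z_j'\|/\|z-z'\|$ are feasible. Hence $\|z-z'\|_*\ge\sqrt q\,\|z-z'\|\ge2\varrho$, where $\varrho=qr/\sqrt2$. With $\eta_z$ as in Lemma 1 put
$$\Psi(x)=\kappa x+\Phi(x),\qquad\Phi(x)=\frac\lambda\varrho\sum_{z\in Z}\eta_z(x)\,z .$$
Then $\Psi(z)=\mu z$ on $Z$.

Let $v=\|x_i-x_i'\|$ and $u=(\|x-x'\|^2-v^2)^{1/2}$. By the Cauchy–Schwarz inequality $\|x-x'\|_*\le v+\sqrt q\,u$. By Lemma 1 each block of $\Phi(x)-\Phi(x')$ therefore has norm at most $(\lambda r/\varrho)(v+\sqrt q\,u)=\tau$. So block $i$ of $\Psi(x)-\Psi(x')$ has norm at most $\kappa v+\tau$, and the remaining blocks together have norm at most $\kappa u+\sqrt{n-1}\,\tau$. Now apply (5). ∎

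**Lemma 4.** *Let $Q$ be a prime with $Q\equiv1\pmod{n^h}$. There are codes $\mathcal C_j\subseteq\mathbb F_Q^{\,n^j}$, $0\le j\le h$, with $|\mathcal C_j|=Q^{(n-q)^j}$, such that for $j\ge1$ we have $\mathcal C_j\subseteq(\mathcal C_{j-1})^n$ and distinct words of $\mathcal C_j$ differ in at least $qn^{j-1}$ places.*

*Proof.* Let $\Omega_j$ be the multiplicative subgroup of order $n^j$. List it recursively as a succession of $n$ cosets $a\Omega_{j-1}$, each in the order inherited from $\Omega_{j-1}$. Let $\mathcal P_j$ be the span of the monomials $X^e$, $0\le e<n^j$, for which all digits of $e$ in base $n$ are smaller than $n-q$. Let $\mathcal C_j$ consist of the lists of values of these polynomials on $\Omega_j$.

For $j\geq 1$ the members of $\mathcal P_j$ have degree less than $(n-q)n^{j-1}$. This gives the distance, and hence the cardinality. For $x\in\Omega_{j-1}$ we have $(ax)^e=a^ex^{e'}$, where $e'$ is the remainder of $e$ modulo $n^{j-1}$. Since $X^{e'}\in\mathcal P_{j-1}$, the values on each coset form a word of $\mathcal C_{j-1}$. ∎

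*Proof of Theorem 1.* Suppose first that $K=N+1$, where $N=n^h$ and $h\ge1$. Let $Q$ be the least prime congruent to $1$ modulo $N$. By Linnik's theorem [6, Chapter 18], $Q\le CN^C$.

Identify the letters of $\mathbb F_Q$ with the standard basis vectors of $\mathbb R^Q$, so that $\mathcal C_j\subset(\mathbb R^Q)^{n^j}$. By Lemma 4 the set $\mu^{j-1}\mathcal C_j$ satisfies the hypotheses of Lemma 3 with $r=\mu^{j-1}n^{(j-1)/2}$. Let $\Psi_j$ be the resulting map, for $1\le j\le h$.

*The network.* A *node of height $j$* is an interval $\{an^j+1,\dots,(a+1)n^j\}\subseteq\{1,\dots,N\}$. To *process* a node of height $j\geq1$ means to apply $\Psi_j$ to the components indexed by the node, leaving the other components unchanged. Let $\psi_k:(\mathbb R^Q)^k\to(\mathbb R^Q)^k$ process all nodes of positive height with right endpoint $k$, in order of increasing height. If there is no such node, $\psi_k$ is the identity. Starting from $Y_0=\mathbb R^0$, let
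$$\mathcal F_k=\{y\mapsto(\psi_{k-1}(y),s):s\text{ a letter}\}\quad(k\le N),\qquad\mathcal F_{N+1}=\{\psi_N\}.$$
This is a translation network, and $G_k\le\sqrt{2\ln Q}$.

*The Lipschitz constants.* Apply the same maps $f_{k+1},\dots,f_l$ to two points $y,y'\in(\mathbb R^Q)^k$, where $k\ge1$. Let $\Delta=y-y'$, extended by zeros to the indices greater than $k$.

Every node processed in these layers has right endpoint at least $k$. If it lies entirely to the right of $k$, both computations agree on it. The other processed nodes contain $k$ and form a chain $A_1\subset\dots\subset A_m$, possibly empty, in which $A_j$ has height $j$. Put $A_0=\{k\}$ and $v_0=\|\Delta_{A_0}\|$. Let $v_j$ be the distance between the two computations on $A_j$ just after this node is processed.

Just before $A_j$ is processed, their distance on the block $A_{j-1}$ is $v_{j-1}$, and their difference on $A_j\setminus A_{j-1}$ is still given by $\Delta$. By (6),
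$$v_j^2\le v_{j-1}^2+\Lambda^2\|\Delta_{A_j\setminus A_{j-1}}\|^2 .$$
Outside $A_m$ the final difference is $\Delta$. Summing over $j$ shows that the final squared distance is at most $\Lambda^2\|\Delta\|^2$. This proves (ii).

*The Gaussian average.* Suppose that the letters spell a word $z\in\mathcal C_h$. Its restriction $z_A$ to a node of height $j$ lies in $\mathcal C_j$. By induction on $j$, the node holds $\mu^jz_A$ just after it is processed. Thus $Y_K\supseteq\mu^h\mathcal C_h$, and Sudakov's inequality gives
$$G(Y_K)\ge c\,\mu^h\sqrt{2qn^{h-1}}\sqrt{(n-q)^h\ln Q}=c\sqrt{q/n}\,\sqrt{2\ln Q}\,(n\theta)^h .$$
Here $(n\theta)^h=N^\alpha$. Now shrink all spaces by the common factor $\sqrt{2\ln Q}$. This preserves (ii), gives (i), and leaves $G(Y_K)\ge c\sqrt{q/n}\,N^\alpha$.

For general $K>n$ choose $h$ with $n^h<K\le n^{h+1}$ and append identity layers. For $K\le n$ use one layer with $G_1=1$, followed by identity layers. In all cases (iii) holds with $c_\Lambda=c\sqrt{q/n}\,n^{-\alpha}$. ∎

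## 3 Applications

We compare the two theorems in two settings and then apply Theorem 2 to kernel machines.

### 3.1 The exponent of depth

Let $g(K,\Lambda)$ be the supremum of $G(Y_K)$ over all networks of depth $K$ with $G_k+H_k\le1$ and $L_{k,l}\le\Lambda$ for all $k\le l$. Combining Theorem 1 with Theorem 2 for $w_k=\Lambda$ gives the following.

**Corollary 1.** *For every $\Lambda>1$ the ratio $g(K,\Lambda)/K$ grows at least like a positive power of $K$, and*
$$c_\Lambda K^{3/2-1/\ln\Lambda}\le g(K,\Lambda)\le C\Lambda\ln(e\Lambda)\,K^{3/2}.$$
*In particular, $3/2$ is the least $\beta$ such that $g(K,\Lambda)=O(K^\beta)$ for every fixed $\Lambda$.*

Remarks.

1. Since the dimensions in Theorem 1 are polynomial in $K$, logarithms of the dimension cannot compensate for a smaller exponent. The proof exhibits a packing, so the same obstruction applies to bounds on covering numbers.

2. The examples can be realized by real-valued functions acting separately on the points of a sample. If $Y_K\subset\mathbb R^d$, take the standard basis of $\mathbb R^d$ as the sample. Replace each $f$ by $(x,y)\mapsto(x,d^{-1/2}f(d^{1/2}y))$, and append the layer $(x,y)\mapsto d^{1/2}\langle x,y\rangle$. Each $Y_k$ is replaced by an isometric copy, and the new layer maps the last copy isometrically onto $Y_K$. The quantities in Definition 1 are unchanged.

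3. In our examples let $d_k(y,y')$ be the largest distance reached from $y$ and $y'$ in any layer $l\ge k$ under a common choice of maps. This metric is within a factor $\Lambda$ of the Euclidean metric, and all layers are contractions for the metrics $d_k$. So (2) fails polynomially under an arbitrarily small distortion of the metrics.

### 3.2 Layers of unequal complexity

For a translation network the parameter $\Lambda$ disappears from the conclusion of Theorem 2. Letting $w_k$ decrease to $L_{k,K}$, we obtain
$$G(Y_K)\le C\Big(\sum_k(L_{k,K}G_k)^{2/3}\Big)^{3/2}.$$
Up to the constant, this is the best possible bound in terms of the numbers $L_{k,K}G_k$.

**Theorem 3.** *For all $b_1,\dots,b_K>0$ there is a translation network with $L_{k,K}G_k\le b_k$ for all $k$ and $G(Y_K)\ge c\big(\sum_kb_k^{2/3}\big)^{3/2}$.*

*Proof.* We may assume $K\ge2$. For $M$ large choose integers $m_k\in[Mb_k^{2/3},2Mb_k^{2/3}]$, $k<K$, and let $m$ be their sum. By Hoeffding's inequality a Hamming ball of radius $m/4$ contains at most a fraction $e^{-m/8}$ of $\{0,1\}^m$. So there is a set $Z\subseteq\{0,1\}^m$ with mutual $\ell_1$-distances at least $m/4$ and $\ln|Z|\ge m/8$.

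For $k<K$ let
$$\mathcal F_k=\{y\mapsto(2y,\sqrt{m_k}\,\sigma_k):\sigma_k\in\{0,1\}^{m_k}\},$$
so that $G_k=m_k^{3/2}/\sqrt{2\pi}$. A point of $Y_k$ has blocks $y_j=2^{k-j}\sqrt{m_j}\,\sigma_j$. For two such points
$$\sum_{j\le k}\|\sigma_j-\sigma_j'\|_1\le\sum_{j\le k}2^{j-k}\|y_j-y_j'\|\le2\|y-y'\| .$$

Take $\eta_z$ from Lemma 1 with the $\ell_1$-norm and $\varrho=m/8$. The last layer sends the point determined by $\sigma=(\sigma_1,\dots,\sigma_{K-1})$ to $(2M)^{-3/2}(\eta_z(\sigma))_{z\in Z}$, and appends a coordinate chosen from $\{0,\sqrt{2\pi}\,b_K\}$. Then $G_K=b_K$. For $k<K$, Lemma 1 gives $L_{k,K}\le2(2M)^{-3/2}$, so $L_{k,K}G_k\le b_k$.

Apart from the last coordinate, the members of $Z$ are sent to orthogonal vectors of length $(2M)^{-3/2}m/8$. By Sudakov's inequality
$$G(Y_K)\ge b_K+c\,(m/M)^{3/2}\ge b_K+c\Big(\sum_{k<K}b_k^{2/3}\Big)^{3/2},$$
which implies the claim. ∎

### 3.3 A deep kernel machine

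Consider the kernel machine of [7, Section 3.2] with $K$ layers in place of two. Each layer maps $\mathbb R^m$ to itself by $z\mapsto W\varphi(z)$, where $\varphi$ is the feature map of the Gaussian kernel of width $1$ and $W$ has Hilbert–Schmidt norm at most $1$. The layers act separately on $n$ sample points. It suffices to treat arbitrary finite subclasses.

The map $\varphi$ is a contraction into the unit sphere. For vectors $a_i$ in the feature space and independent standard normal $\gamma_i\in\mathbb R^m$,
$$\mathbb E\sup_W\sum_i\langle\gamma_i,Wa_i\rangle\le\Big(m\sum_i\|a_i\|^2\Big)^{1/2}.$$
Hence $P_k\le1$, $G_k\le\sqrt{nm}$ and $H_k\le2\sqrt{nm}$. By (4),
$$G(Y_K)/n\le C\sqrt{K^3m/n}.$$
This tends to zero for depths $K=o((n/m)^{1/3})$, whereas (1) allows only depths logarithmic in $n/m$.

## 4 Proof of Theorem 2

We need Talagrand's majorizing measure theorem in the following form [10].

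**Theorem 4.** *For a finite subset $V$ of a Euclidean space let*
$$\Gamma(V)=\min\,\max_{v\in V}\sum_{n\ge0}2^{n/2}\operatorname{dist}(v,T_n),$$
*the minimum being over all sequences $T_n\subseteq V$ with $|T_0|=1$ and $|T_n|\le2^{2^n}$. Then $c\,\Gamma(V)\le G(V)\le C\,\Gamma(V)$.*

**Lemma 5.** *For every such $V$ there are maps $\pi_t^V:V\to V$, $t>0$, such that $\pi^V_t$ takes at most $2^t$ values and is the identity for large $t$, and*
$$\sum_{n\ge0}2^{n/2}\|v-\pi^V_{p2^n}(v)\|\le C\,G(V)/\sqrt p\qquad(v\in V,\ 0<p\le1).$$

*Proof.* Take an optimal sequence in Theorem 4, with $T_j=V$ for large $j$. Let $\pi_t^V$ be a nearest point map onto $T_0$ if $t<2$, and onto $T_j$ if $2^j\le t<2^{j+1}$ with $j\ge1$. For each $j\ge0$, the factors $2^{n/2}$ of the terms which use $T_j$ have sum at most $5\cdot2^{j/2}/\sqrt p$. ∎

We will approximate each trajectory through the network by a sequence of paths. The number of bits spent on a path doubles from one attempt to the next. A path is kept only when it halves the guaranteed error, so that the retained paths converge geometrically in every layer. This allows $H_k$ to be charged for a number of scales which depends only on $\Lambda$.

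*Proof of Theorem 2.* Take any numbers $b_k>w_k(G_k+H_k\ln(e\Lambda))$ and put
$$B=\Big(\sum_kb_k^{2/3}\Big)^{3/2},\qquad p_k=(b_k/B)^{2/3}.$$
Then $\sum_kp_k=1$ and $\sum_kb_k\le\sum_kb_k/\sqrt{p_k}=B$. It suffices to show $G(Y_K)\le CB$.

Choose $o_{k-1}\in Y_{k-1}$ with $G(\mathcal F_k(o_{k-1}))=G_k$, and any $o_K\in Y_K$. By the definition of $R$, we have $G(\mathcal F_k(y))\le G_k+H_k$ for every $y\in Y_{k-1}$. Considering two-point subsets shows that $D(V)\le\sqrt{2\pi}\,G(V)$ for every $V$. Exchanging the maps of a composition one at a time therefore gives
$$D(Y_K)\le\sqrt{2\pi}\sum_kL_{k,K}(G_k+H_k)\le3B .$$

Put $r_i=3B\,2^{-i}$ and $w_0=1$. For each *stage* $i\ge1$ let $a(i)$ be the largest $l\in\{0,\dots,K\}$ with $w_lD(Y_l)\le r_i/2$. This is nonincreasing in $i$. Let $\delta_k=w_{k-1}D(Y_{k-1})$, and let $j_k$ be the first stage $i$ at which both $k>a(i)$ and $\Lambda r_i<\delta_k$. If there is none, let $j_k=\infty$.

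*Paths.* Fix $f_k\in\mathcal F_k$ for all $k$, and let $y_k=f_k(y_{k-1})$ be the corresponding trajectory. A *path of stage $i$* is a sequence $z_{a(i)},\dots,z_l$ with $z_k\in Y_k$ and $z_{a(i)}=o_{a(i)}$. We call it *good* if
$$\sum_{k=a(i)+1}^lw_k\|z_k-f_k(z_{k-1})\|\le r_i/2 .$$
Telescoping gives
$$\|z_l-y_l\|\le L_{a(i),l}\,D(Y_{a(i)})+\sum_{k=a(i)+1}^lL_{k,l}\|z_k-f_k(z_{k-1})\|,$$
where the first term vanishes if $a(i)=0$. By (3), a good path satisfies
$$w_l\|z_l-y_l\|\le\Lambda r_i,\qquad\text{and}\qquad\|z_K-y_K\|\le r_i\ \text{ if }l=K.\tag{7}$$

*The construction.* We define integers $0=n_0<n_1<\cdots$ and good paths $z^i$ of stage $i$ which end in layer $K$. Suppose that this has been done for the stages before $i$. For $n>n_{i-1}$, *attempt $(i,n)$* starts at $o_{a(i)}$ and extends the path one layer at a time, as follows.

Suppose that it has produced a good path ending at $z_{k-1}$. Form the list
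$$(u_0,u_1,\dots,u_M)=\big(o_{k-1},\ z_{k-1}^{j_k},\dots,z_{k-1}^{i-1},\ z_{k-1}\big),$$
which is just $(o_{k-1},z_{k-1})$ if $i\le j_k$. Put $v_0=f_k(u_0)$ and $V_0=\mathcal F_k(u_0)$. For $m\ge1$ put
$$v_m=f_k(u_m)-f_k(u_{m-1}),\qquad V_m=\{f(u_m)-f(u_{m-1}):f\in\mathcal F_k\}.$$
Then $v_m\in V_m$ and $\sum_mv_m=f_k(z_{k-1})$. Moreover
$$G(V_0)=G_k,\qquad G(V_m)\le6\cdot2^{-m}H_k\quad(m\ge1).\tag{8}$$
For $m=1$ this follows from $\|u_1-u_0\|\le D(Y_{k-1})$. For $m\ge2$ the points $u_{m-1}$ and $u_m$ lie on good paths of stages $j_k+m-2$ and $j_k+m-1$. So (7) gives
$$w_{k-1}\|u_m-u_{m-1}\|\le6\cdot2^{-m}\Lambda r_{j_k}\le6\cdot2^{-m}\delta_k,$$
and (8) follows from the definition of $R$.

Let $\hat v_m=\pi^{V_m}_t(v_m)$ with $t=2^{-m-1}p_k2^n$. Let $z_k$ be the point of $Y_k$ nearest to $\sum_m\hat v_m$, with ties broken by a fixed order. Since $f_k(z_{k-1})\in Y_k$,
$$\|z_k-f_k(z_{k-1})\|\le2\sum_m\|v_m-\hat v_m\| .\tag{9}$$
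The attempt stops and *fails* if the extended path is not good. It *succeeds* if it produces a good path ending in layer $K$.

Only finitely many sets $V_m$ can occur, and $M\le i$. So for large $n$ all approximations are exact and the attempt succeeds. Let $n_i$ be the least $n>n_{i-1}$ for which it succeeds, and let $z^i$ be the resulting path. We also set $z^0_K=o_K$.

*Counting.* Now let $(f_1,\dots,f_K)$ vary. The sets $V_m$ in layer $k$ are determined by the earlier paths and by $z_{k-1}$. Given these and $n$, the point $z_k$ has at most $2^{p_k2^n}$ possible values. Hence, given $z^1,\dots,z^{i-1}$ and $n_i=n$, there are at most $2^{2^n}$ possibilities for $z^i$.

Let $i(n)=\max\{i:n_i\le n\}$, and let $U_n\subseteq Y_K$ be the set of all possible points $z_K^{i(n)}$. Then $U_0=\{o_K\}$. Summing over the possible sets $\{n_1,\dots,n_{i(n)}\}\subseteq\{1,\dots,n\}$ gives
$$|U_n|\le\prod_{j=1}^n\big(1+2^{2^j}\big)\le2^{2^{n+1}} .$$
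We can thus use $T_0=U_0$ and $T_{n+1}=U_n$ in Theorem 4. As $\operatorname{dist}(y_K,U_n)\le r_{i(n)}$, it remains to prove that, for each fixed $(f_1,\dots,f_K)$,
$$\sum_{n\ge0}2^{n/2}r_{i(n)}\le CB .\tag{10}$$

*The chaining sum.* Let $\beta_i=2^{n_i/2}r_i$. Grouping the terms by the value of $i(n)$ bounds the left side of (10) by $5\sum_{i\ge1}\beta_i$. Let $I$ be the set of stages with $n_i>n_{i-1}+1$. For the other stages $\beta_i=\beta_{i-1}/\sqrt2$, so
$$\sum_{i\ge0}\beta_i\le4\Big(3B+\sum_{i\in I}\beta_i\Big).$$

For $i\in I$ the attempt $(i,n_i-1)$ has failed. Let $e_{i,k,m}$ be the error $\|v_m-\hat v_m\|$ in layer $k$ of this attempt, or zero if no such term was computed. Failure and (9) imply $r_i\le4\sum_{k,m}w_ke_{i,k,m}$. Therefore
$$\sum_{i\in I}\beta_i\le6\sum_{k,m}w_k\sum_{i\in I}2^{(n_i-1)/2}e_{i,k,m}.\tag{11}$$

Fix $k$ and $m$, and group the stages for which $e_{i,k,m}$ was computed according to the pair $(V_m,v_m)$. The integers $n_i-1$ are distinct. By Lemma 5 with $p=2^{-m-1}p_k$, each group contributes at most $C2^{m/2}G(V_m)/\sqrt{p_k}$ to the inner sum of (11). We count the groups.

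- If $m=0$, there is at most one.
- If $m\ge2$, there are at most two. The pair occurs only for $i\ge j_k+m-1$, and it is the same for all $i\ge j_k+m$.
- If $m=1$, the stages $i>j_k$ give at most one pair, and so does the stage $j_k$. The stages with $r_i\ge2\delta_k$ also give at most one, because for them $k>a(i)$ forces $a(i)=k-1$ and $u_1=u_0$. All remaining stages satisfy $\delta_k/\Lambda\le r_i<2\delta_k$, and there are at most $2+\log_2\Lambda$ of them.

Together with (8) and (11) this gives
$$\sum_{i\in I}\beta_i\le C\sum_k\frac{w_k}{\sqrt{p_k}}\Big(G_k+H_k\ln(e\Lambda)\sum_{m\ge1}2^{-m/2}\Big)\le C\sum_k\frac{b_k}{\sqrt{p_k}}=CB .$$
This proves (10) and the theorem. ∎
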